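# Stable group explainers for dependent predictors: existence, optimal constants and Monte Carlo sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginal game values assign nothing to predictors that a model does not use, but they can differ greatly for two models that almost always agree on the data. Conditional game values have the opposite behavior. Grouping reconciles the two when the groups are independent. We determine exactly when any explainer can reconcile them. For every distribution and every partition of the predictors, an efficient explainer that has the null-player property and is Lipschitz in $L^2(P_X)$ exists if and only if the block Gibbs sampler has a spectral gap $\gamma>0$. The best Lipschitz constant is $\gamma^{-1/2}$, up to a factor that depends only on the norm of a matrix of partial correlations. An explicit extension of the quotient Shapley value attains this order, and for Gaussian predictors we find the best constant exactly. We also give Monte Carlo algorithms with dimension-free error bounds, and exhibit weakly dependent predictors for which the marginal Owen value of every partition is exponentially unstable.

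**keywords**: ML interpretability, coalitional values, stability, spectral gap, Monte Carlo sampling

## 1 Introduction

A lender that declines an application must report the attributes that led to the decision. Two requirements on such an explanation are natural. An attribute that the model never reads should not be reported. Also, retraining the model should not change the explanations much if it hardly changes the scores of actual applicants.

For a model $f$ and predictors $X=(X_1,\dots,X_n)$, the usual explainers [3] apply a game value to one of the games
$$v^{ME}(S;x,f)=\mathbb E[f(x_S,X_{-S})],\qquad v^{CE}(S;x,f)=\mathbb E[f(X)\mid X_S=x_S].$$
The marginal game meets the first requirement. However, it evaluates $f$ at hybrid points that may be very unlikely under the law of $X$, so it can violate the second [2, 6]. The conditional game meets the second requirement and violates the first [5]. This is often described as a choice between being true to the model and being true to the data [4].

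Miroshnikov, Kotsiopoulos, Filom and Ravi Kannan [2] formalized the second requirement as continuity in $L^2(P_X)$. They showed that the conflict disappears at the level of groups if the predictors split into independent groups.

The same authors [1] then made group explainers computable. Extending [7], they sample a coalition and a background observation from a product measure, and estimate marginal quotient and coalitional values at the rate $K^{-1/2}$ from $K$ samples. Later estimators, such as [8, 9], reduce the cost of approximating a given game value, but they do not affect its stability.

Dependencies in data often form one connected network, and then there are no independent groups. This leaves the underlying question open: for which distributions can both requirements be met, how well, and can the resulting explainer be sampled? Our main results are the following.

* (*i*) An efficient explainer meeting both requirements exists if and only if the Gibbs sampler that updates one group at a time has a spectral gap $\gamma>0$. The best stability constant $\kappa_*$, over linear and nonlinear explainers, then satisfies
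$$\frac{1}{2(1+2R)\,\gamma}\ \le\ \kappa_*^2\ \le\ 1+\frac{2R}{\gamma}.\tag{1.1}$$
Here $R$ is the norm of the matrix of maximal partial correlations, which is at most the maximum degree of the conditional dependence graph. Nothing is assumed about the distribution; see Theorem 3.1.

* (*ii*) The upper bound is achieved by an explicit explainer, which we call the Gibbs value. For independent groups it is the quotient Shapley value, and its coalitional version is the marginal Owen value. For two groups, and for Gaussian predictors with any partition, we find $\kappa_*$ exactly; see Theorem 3.2 and Lemma 3.3.

* (*iii*) The Gibbs value can be estimated from $K$ sample paths with mean integrated squared error (MISE) of order $\ln K/(\gamma K)$. For weak interactions, the sampler of [1] itself becomes stable once its coalition structure is drawn at random, jointly with the observations; see Theorems 4.1 and 4.2.

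* (*iv*) No fixed coalition structure can do this. For certain Ising predictors with arbitrarily weak coupling, $\kappa_*$ is close to $1$, while the marginal Shapley value and all marginal Owen values have constants $e^{\Omega(n)}$. For strong coupling, every explainer fails beyond a sharp threshold; see Theorem 5.1 and Corollary 5.1.

**Structure of the paper.** Section 2 defines stability and reviews related work. Section 3 proves the characterization, and Section 4 analyzes the sampling algorithms. Section 5 treats Ising predictors, using a concentration bound proved in the Appendix.

## 2 Preliminaries

### 2.1 Notation and hypotheses

Let $X\in\mathbb R^n$ have law $P_X$, which is not a point mass. Fix a partition $\mathcal P=\{S_1,\dots,S_m\}$ of $N=\{1,\dots,n\}$. Put $M=\{1,\dots,m\}$ and $Q_A=\bigcup_{j\in A}S_j$ for $A\subseteq M$. The partition into singletons gives explanations of individual predictors.

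Norms and inner products are those of $H=L^2(P_X)$, and $H_0$ is the subspace of centered functions. Let $\Pi_Af=\mathbb E[f\mid X_{Q_A}]$. We write $\Pi_{-j}$ for $\Pi_{M\setminus\{j\}}$ and $\Pi_{-jk}$ for $\Pi_{M\setminus\{j,k\}}$. Define
$$D_j=I-\Pi_{-j},\qquad L=\sum_{j\in M}D_j,\qquad \gamma=\inf_{f\in H_0,\ \|f\|=1}\langle f,Lf\rangle .$$
Each $D_j$ is an orthogonal projection, so $\langle f,Lf\rangle=\sum_j\|D_jf\|^2$ and $0\le L\le m$. The operator $-L$ generates the Gibbs sampler that redraws each group at rate one from its conditional law $P_j(\cdot\mid x_{-S_j})$, and $\gamma$ is its *spectral gap*. Testing a function of one group gives $\gamma\le1$. If $\gamma>0$, then $L$ has an inverse $L^{-1}$ on $H_0$, of norm $1/\gamma$.

For $j\ne k$, the *maximal partial correlation* $\rho_{jk}\in[0,1]$ is the supremum of $\langle a,b\rangle$ over
$$a=\Pi_{-j}a,\qquad b=\Pi_{-k}b,\qquad \Pi_{-jk}a=\Pi_{-jk}b=0,\qquad \|a\|,\|b\|\le 1.$$
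By Cauchy–Schwarz, it is at most the essential supremum of the maximal correlation between $X_{S_j}$ and $X_{S_k}$ given the other groups. Set $\rho_{jj}=0$, and let $R$ be the spectral norm of the symmetric matrix $\rho=(\rho_{jk})$.

Join two groups by an edge if they are dependent given all the others. If this graph has maximum degree $d$, then $R\le d\le m-1$, regardless of the strength of the dependencies.

### 2.2 Group explainers and their stability

As in [1], we consider game values on $M$ of the form
$$h_j[v]=\sum_{A\subseteq M\setminus\{j\}}w_j(A)\big(v(A\cup\{j\})-v(A)\big),\qquad w_j\ge0,\quad\sum_Aw_j(A)=1.\tag{2.1}$$
Such a value is efficient if $\sum_jh_j[v]=v(M)-v(\varnothing)$ for every game $v$. Applying it to $A\mapsto v^{ME}(Q_A;x,f)$ gives a *marginal quotient explainer*.

The Shapley value $\varphi$ has weights $|A|!(m-|A|-1)!/m!$. The Owen value averages marginal contributions over the orders of $N$ that keep each group contiguous. It is therefore an efficient value of the form (2.1) whose players are single predictors.

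Our results apply to a much larger class.

**Definition 2.1.** An *explainer* is a map $\Phi$, not necessarily linear, that assigns functions $\Phi_1[f],\dots,\Phi_m[f]\in H$ to each bounded Borel model $f$. It is *admissible* if it satisfies:

* **(A1)** (efficiency) $\sum_j\Phi_j[f]=f-\mathbb E[f(X)]$.
* **(A2)** (null player) $\Phi_j[f]=0$ whenever $f$ does not depend on $x_{S_j}$.

**Definition 2.2.** The *stability constant* $\kappa(\Phi)$ is the least $\kappa$ such that
$$\Big\|\sum_j\epsilon_j\big(\Phi_j[f]-\Phi_j[f']\big)\Big\|\le\kappa\,\|f-f'\|\qquad\text{for all } f,f'\text{ and }\epsilon\in\{-1,1\}^m.\tag{2.2}$$
It is infinite if there is no such number, and otherwise $\Phi$ is *stable*. We write $\kappa_*$ for the infimum of $\kappa(\Phi)$ over admissible explainers.

By convexity, (2.2) also holds for $\epsilon\in[-1,1]^m$. Thus the total attribution to any set of groups is $\kappa$-Lipschitz, and $\Phi$ is stable exactly when each $\Phi_j$ is Lipschitz. Averaging the square of (2.2) over signs gives $\sum_j\|\Phi_j[f]-\Phi_j[f']\|^2\le\kappa^2\|f-f'\|^2$, which is the form of stability used in [2].

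**Remark 2.1.** Bounded functions are dense in $H$, so a stable admissible explainer extends continuously to $H$. The extension satisfies (A1) and (2.2). By truncation, it satisfies $\Phi_j[f]=0$ whenever $D_jf=0$. We always use this extension.

### 2.3 Relevant works

The earlier conditions for a stable admissible explainer that we know of are only sufficient. One is independence of the groups [2]. Another is a bounded density of the hybrid points with respect to $P_X$. A third comes from generalized Hoeffding decompositions [10, 11], whose terms can be shared equally among their variables. The version in [11] requires, among other things, that a $2^n\times2^n$ matrix of angles be positive definite.

Taufiq et al. [12] restrict marginal Shapley values to a region of high density. An impossibility result for feature rankings under collinearity appears in [13], and [14] compares prediction error with the error of global importance scores. To our knowledge, neither a necessary and sufficient condition nor the optimal constant was known.

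Several of our ingredients come from elsewhere. Stern and Tettenhorst [15] obtained the Shapley value from a Poisson equation on the cube of coalitions. Lim [16] extended this to weighted graphs and represented the solution as a sum along a Markov chain. The Gibbs value solves such an equation on the space of the data. Its stability and optimality, and the necessity of the gap, are the new points.

The identity (3.2) is a least-norm principle familiar from additive Schwarz methods [17]. Lemma 3.1 is a variant of angle estimates in [18, 19], and Lemma 3.2 is a paving result for nonnegative matrices [20]. We include their short proofs. Section 4.2 uses the bond representation of Edwards and Sokal [21] for two replicas, as in [22]. The model in Theorem 5.1 detects hybrid points, an idea taken from the attack of Slack et al. [6].

## 3 Stable explainers for dependent groups

### 3.1 Existence and optimal stability

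We begin with two auxiliary lemmas. For $A\subseteq M$, let $L_A=\sum_{j\in A}D_j$, and let $R_A$ be the norm of $(\rho_{jk})_{j,k\in A}$.

**Lemma 3.1.** *Let $f\in H$.*

*(i) For $j\neq k$ we have $\langle D_jf,D_kf\rangle\ge-\rho_{jk}\|D_jf\|\,\|D_kf\|$.*

*(ii) If $R_A<1$, then $(1-R_A)\operatorname{dist}(f,\ker L_A)^2\le\sum_{j\in A}\|D_jf\|^2$.*

*(iii) If $\ker L$ consists of the constants, then $\gamma\ge1-R$. This applies when $P_X$ has a positive density with respect to a product probability measure.*

*Proof.* (i) We may assume that $D_jf$ and $D_kf$ are nonzero. Subtracting $\Pi_{-jk}f$ changes neither of them, so after scaling we may also assume $\Pi_{-jk}f=0$ and $\|f\|=1$. Choose $\alpha_j,\alpha_k\in(0,\pi/2]$ with $\sin\alpha_j=\|D_jf\|$ and $\sin\alpha_k=\|D_kf\|$.

We claim that $\alpha_j+\alpha_k\ge\arccos\rho_{jk}$. This is clear if one of the two equals $\pi/2$. Otherwise they are the angles that $f$ makes with $\Pi_{-j}f$ and $\Pi_{-k}f$. These two vectors form an angle of at least $\arccos\rho_{jk}$, so the claim follows from the triangle inequality for angles.

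The vectors $D_jf$ and $D_kf$ make angles $\pi/2-\alpha_j$ and $\pi/2-\alpha_k$ with $f$. Hence the angle between them is at most $\pi-\arccos\rho_{jk}$, which proves (i).

(ii) Expanding the square and using (i) gives $\|L_Af\|^2\ge(1-R_A)\langle f,L_Af\rangle$ for every $f$. The spectrum of $L_A$ therefore avoids $(0,1-R_A)$, and the spectral theorem gives (ii).

(iii) The first statement follows from (ii) with $A=M$, and is trivial if $R\ge1$. For the second, let $Lf=0$. For each $j$, the bounded function $\arctan f$ agrees almost everywhere under the product measure with a function of $x_{-S_j}$. Integrating out the groups one at a time shows that it is constant. ∎

**Lemma 3.2.** *The set $M$ can be split into $r=\lfloor2R\rfloor+1$ classes, possibly empty, such that $R_A\le1/2$ for each class $A$.*

*Proof.* Since $r>2R$, the series $u=\sum_{\ell\ge0}(2\rho/r)^\ell\mathbf 1$ converges. Its entries are positive, and $\rho u\le(r/2)u$ entrywise.

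Choose the classes to minimize the sum of $\rho_{jk}u_ju_k$ over pairs in a common class. Moving one index cannot lower this sum. Hence, for $j$ in a class $A$,
$$\sum_{k\in A}\rho_{jk}u_k\le\frac1r\sum_{k\in M}\rho_{jk}u_k\le\frac{u_j}2 .$$
Schur's test gives $R_A\le1/2$. ∎

**Definition 3.1.** If $\gamma>0$, the *Gibbs value* is the linear explainer
$$G_j[f]=L^{-1}D_jf,\qquad j\in M .$$

**Theorem 3.1.** *Let $P_X$ and $\mathcal P$ be arbitrary. A stable admissible explainer exists if and only if $\gamma>0$. More precisely:*

*(i) Every stable admissible explainer satisfies $2(1+2R)\,\gamma\,\kappa(\Phi)^2\ge1$.*

*(ii) If $\gamma>0$, the Gibbs value is admissible, and*
$$\kappa(G)^2\le1+\frac{2R}\gamma,\qquad \|G_j[f]\|^2\le\frac{\|D_jf\|^2}{\gamma}.\tag{3.1}$$

*(iii) If $\Phi$ is stable, admissible and linear, then $\kappa(\Phi)^2\ge1/\gamma$. Moreover, for every $g\in H_0$,*
$$\sum_j\|\Phi_j^*g\|^2=\langle g,L^{-1}g\rangle+\sum_j\|\Phi_j^*g-G_j^*g\|^2.\tag{3.2}$$

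*Proof.* (i) Let $f\in H_0$, and let $A_1,\dots,A_r$ be the classes of Lemma 3.2. Let $f_s$ be the orthogonal projection of $f$ onto $\ker L_{A_s}=\bigcap_{j\in A_s}\ker D_j$. By Remark 2.1, $\Phi_j[f_s]=0$ for all $j\in A_s$. By Lemma 3.1(ii), $\|f-f_s\|^2\le2\sum_{j\in A_s}\|D_jf\|^2$.

Efficiency, stability and Cauchy–Schwarz now give
$$\|f\|\le\sum_{s=1}^r\Big\|\sum_{j\in A_s}\big(\Phi_j[f]-\Phi_j[f_s]\big)\Big\|\le\kappa(\Phi)\sum_{s=1}^r\|f-f_s\|\le\kappa(\Phi)\sqrt{2r\,\langle f,Lf\rangle}.$$
Taking the infimum over unit vectors and using $r\le1+2R$ proves (i).

(ii) We have $\sum_jG_j[f]=L^{-1}Lf=f-\mathbb E f$, and $D_jf=0$ implies $G_j[f]=0$. Thus $G$ is admissible.

Let $g\in H_0$ and put $u=L^{-1}g$. Then
$$G_j^*g=D_ju,\qquad\sum_j\|D_ju\|^2=\langle g,L^{-1}g\rangle\le\|g\|^2/\gamma.\tag{3.3}$$
The range of $G_j$ lies in $H_0$, so (3.3) gives $\|G_j\|^2\le1/\gamma$. The second bound in (3.1) follows because $G_j=G_jD_j$.

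Next fix signs $\epsilon$, and let $A=\{j:\epsilon_j=1\}$. By Lemma 3.1(i),
$$\begin{aligned}\Big\|\sum_j\epsilon_jD_ju\Big\|^2&=\|Lu\|^2-4\sum_{j\in A,\ k\notin A}\langle D_ju,D_ku\rangle\\&\le\|g\|^2+2\sum_{j,k\in M}\rho_{jk}\|D_ju\|\,\|D_ku\|\ \le\ \Big(1+\frac{2R}\gamma\Big)\|g\|^2 .\end{aligned}$$
This bounds the adjoint of $\sum_j\epsilon_jG_j$ and proves the first bound in (3.1).

(iii) By (i), $\gamma>0$. Linearity and (A2) give $\Phi_j=\Phi_jD_j$, so $\Phi_j^*g=D_j\Phi_j^*g$. By (A1), $\sum_j\Phi_j^*g=g$. With $u=L^{-1}g$ we obtain
$$\sum_j\langle\Phi_j^*g,D_ju\rangle=\sum_j\langle\Phi_j^*g,u\rangle=\langle g,u\rangle=\sum_j\|D_ju\|^2 .$$
Hence $(\Phi_j^*g-D_ju)_j$ is orthogonal to $(D_ju)_j$ in $H^m$, which gives (3.2). Finally, for uniformly random signs,
$$\kappa(\Phi)^2\|g\|^2\ge\mathbb E_\epsilon\Big\|\sum_j\epsilon_j\Phi_j^*g\Big\|^2=\sum_j\|\Phi_j^*g\|^2\ge\langle g,L^{-1}g\rangle .$$
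The supremum of the right side over unit vectors is $1/\gamma$. ∎

**Remark 3.1.** Identity (3.2) is an exact optimality property. If $g$ is the difference of the normalized indicators of two subpopulations, then $\langle g,\Phi_j[f]\rangle$ is the difference of their mean attributions. Its Lipschitz constant in $f$ is $\|\Phi_j^*g\|$. Among linear admissible explainers, $G$ minimizes the sum of the squares of these constants for all $g$ at once. It is the only such minimizer with centered outputs.

**Remark 3.2.** Suppose that the regression function $f_0(x)=\mathbb E[Y\mid X=x]$ does not depend on $x_{S_j}$. Then (3.1) gives $\|G_j[f]\|^2\le\|f-f_0\|^2/\gamma$. Thus the attribution to an irrelevant group is controlled by the excess risk of the model.

### 3.2 Exact constants for two groups and for Gaussian predictors

Let $\rho_*$ be the largest maximal correlation between $X_{Q_A}$ and $X_{-Q_A}$ over $A\subseteq M$. For Gaussian predictors, each of these is a first canonical correlation.

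**Theorem 3.2.** *For every distribution and partition,*
$$\kappa_*^2\ge\frac{1+\rho_*}{1-\rho_*}.$$
*Equality holds if $m=2$. It also holds for every partition if $X$ is a nondegenerate Gaussian vector.*

*Proof.* Let $\Phi$ be stable and admissible. Let $a,b\in H_0$ be unit functions of $X_{Q_A}$ and $X_{-Q_A}$, respectively, and take $\epsilon_j=1$ exactly for $j\in A$. By (A1) and (A2), $\sum_j\epsilon_j\Phi_j[a]=a$ and $\sum_j\epsilon_j\Phi_j[b]=-b$. Hence $\|a+b\|\le\kappa(\Phi)\|a-b\|$. Letting $\langle a,b\rangle$ approach $\rho_*$ proves the inequality.

Let $m=2$ and $\rho_*<1$. Then $R=\rho_*$, and $\ker L$ consists of the constants. Lemma 3.1(iii) and (3.1) give $\kappa(G)^2\le1+2\rho_*/(1-\rho_*)$, as required.

Now let $X$ be Gaussian, and without loss of generality centered. Let $V$ be the span of $X_1,\dots,X_n$ in $H$, and let $V_{-j}$ be the span of the $X_i$ with $i\notin S_j$. The Wiener chaos decomposition [23, Chapters 2 and 4] identifies $H$ isometrically with $\bigoplus_{\ell\ge0}\operatorname{Sym}^\ell V$. Under this identification, the functions of $X_{-S_j}$ form the subspace $\bigoplus_{\ell\ge0}\operatorname{Sym}^\ell V_{-j}$.

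Let $e_j:V\to V$ fix $X_i$ for $i\in S_j$ and annihilate $V_{-j}$. Define $W_j$ to be zero on constants, and on $\operatorname{Sym}^\ell V$ with $\ell\ge1$ put
$$W_j=\frac1\ell\sum_{s=1}^\ell I^{\otimes(s-1)}\otimes e_j\otimes I^{\otimes(\ell-s)} .$$
Since $\sum_je_j=I$ and $e_jV_{-j}=0$, the explainer $W$ is admissible. By the triangle inequality on each summand, $\|\sum_j\epsilon_jW_j\|\le\|\sum_j\epsilon_je_j\|$.

The last operator sends $a+b$ to $a-b$, where $a$ and $b$ are linear functions of complementary unions of groups. For such functions,
$$\|a-b\|^2\le(1+\rho_*)\big(\|a\|^2+\|b\|^2\big)\le\frac{1+\rho_*}{1-\rho_*}\,\|a+b\|^2 .$$
This gives the matching upper bound. ∎

**Remark 3.3.** The theorem shows that the upper bound in (1.1) is an equality for two groups. Two further examples use singleton groups and Gaussian predictors, for which $\gamma$ is the least eigenvalue of the precision matrix scaled to have unit diagonal [24].

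* Let the off-diagonal entries of that matrix be $-\theta/(m-1)$, with $0<\theta<1$. Then $\gamma=1-\theta$, and $\kappa(W)^2$ is at most the condition number $(1+\theta/(m-1))/\gamma$. So the bound $1/\gamma$ in Theorem 3.1(iii) is asymptotically sharp.
* Let the precision matrix be $I+\mathbf 1\mathbf 1^\top$, with $m$ even. Then $\gamma=1/2$ and $R=(m-1)/2$. Taking $a=\sum_{i\le m/2}X_i$ and $b=-\sum_{i>m/2}X_i$ above gives $\kappa_*^2\ge m+1$. So linear growth in $R$ cannot be avoided in (1.1).

### 3.3 Extension to coalitional values

We next divide $G_j[f]$ among the predictors of $S_j$. Let $f$ be bounded. For $z\in\mathbb R^n$ and $y\in\mathbb R^{S_j}$, consider the game $v_{z,y}(T)=f(z_T,y_{S_j\setminus T},z_{-S_j})$ on $S_j$. For $i\in S_j$, put
$$s_i(z)=\int\varphi_i[v_{z,y}]\,P_j(dy\mid z_{-S_j}).$$

**Lemma 3.3.** *Let $\gamma>0$. The functions $L^{-1}s_i$ are well defined, vanish if $f$ does not depend on $x_i$, and sum over $i\in S_j$ to $G_j[f]$. If the groups are independent, then $\gamma=1$, $G_j[f]$ is the marginal quotient Shapley value, and $L^{-1}s_i$ is the marginal Owen value.*

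*Proof.* Exchanging $z_{S_j}$ and $y$ replaces $v_{z,y}(T)$ with $v_{z,y}(S_j\setminus T)$, which changes the sign of $\varphi_i$. Given $z_{-S_j}$, these two vectors are independent and identically distributed. Hence $\Pi_{-j}s_i=0$, and in particular $s_i\in H_0$. The null-player property of $\varphi$ gives the vanishing statement, and its efficiency gives $\sum_{i\in S_j}s_i=D_jf$.

For independent groups the projections $\Pi_{-k}$ commute, and $\gamma=1$ by Lemma 3.1(iii). With $p=e^{-t}$,
$$e^{-tL}=\prod_k\big(pI+(1-p)\Pi_{-k}\big)=\sum_{A\subseteq M}p^{|A|}(1-p)^{m-|A|}\Pi_A .$$
If $\Pi_{-j}s=0$, only sets containing $j$ contribute to $e^{-tL}s$. Integrating over $t>0$ yields
$$L^{-1}s=\sum_{A\subseteq M\setminus\{j\}}\frac{|A|!\,(m-|A|-1)!}{m!}\,\Pi_{A\cup\{j\}}s .$$
Conditional and marginal averaging over whole groups coincide here. The choices $s=D_jf$ and $s=s_i$ therefore give the quotient Shapley formula and the Owen formula. ∎

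## 4 Monte Carlo sampling for stable explainers

The MISE of an estimator is its mean squared error, averaged over an observation $x^*$ drawn from $P_X$.

### 4.1 Sampling for the Gibbs value

The algorithm runs the Gibbs sampler from $x^*$ and credits each change in the score to the group that was redrawn.

> **Algorithm 1: Monte Carlo sampling for the Gibbs value**
>
> **Input:** observation $x^*$, model $f$, conditional laws $P_j$, integers $K$ and $\tau$.
>
> 1. Set $\hat G_j=0$ for all $j$.
> 2. For each of $K$ independent paths, set $Z_0=x^*$. For $t=1,\dots,m\tau$:
>    * draw $j_t$ uniformly from $M$;
>    * form $Z_t$ from $Z_{t-1}$ by redrawing group $j_t$ from its conditional law;
>    * add $\big(f(Z_{t-1})-f(Z_t)\big)/K$ to $\hat G_{j_t}$.
> 3. Return $(\hat G_1,\dots,\hat G_m)$.

**Theorem 4.1.** *Let $\gamma>0$, $f\in L^2(P_X)$, $K\ge2$ and $\tau=\lceil\ln K/(2\gamma)\rceil$. Algorithm 1 makes $Km\tau+1$ model calls, and for every $j\in M$,*
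$$\mathrm{MISE}(\hat G_j)\le\frac{3+\ln K}{\gamma K}\,\|D_jf\|^2\le\frac{3+\ln K}{\gamma K}\operatorname{Var}f(X).\tag{4.1}$$

*Proof.* Let $Z_0\sim P_X$. Then each $Z_t$ has law $P_X$, and the transition operator is $B=I-L/m\ge0$. Put $\xi_t=\mathbf 1_{\{j_t=j\}}\big(f(Z_{t-1})-f(Z_t)\big)$. Given $j_t$, the pair $(Z_{t-1},Z_t)$ is exchangeable with marginals $P_X$. Therefore
$$\mathbb E[\xi_t\mid Z_{t-1}]=\frac{D_jf(Z_{t-1})}m,\qquad\mathbb E[\xi_t\mid Z_t]=-\frac{D_jf(Z_t)}m,\qquad\mathbb E\,\xi_t^2=\frac{2\|D_jf\|^2}m .$$
For $s<t$, the Markov property gives
$$\mathbb E[\xi_s\xi_t]=\frac1m\mathbb E\big[\xi_s\,(B^{t-s-1}D_jf)(Z_s)\big]=-\frac{\langle D_jf,B^{t-s-1}D_jf\rangle}{m^2}\le0 .$$
Thus the sum $J=\sum_{t\le m\tau}\xi_t$ satisfies $\mathbb EJ^2\le2\tau\|D_jf\|^2$. Its conditional mean given $Z_0$ is
$$\frac1m\sum_{t=0}^{m\tau-1}B^tD_jf=(I-B^{m\tau})G_j[f].$$
The norm of $B^{m\tau}$ on $H_0$ is at most $e^{-\gamma\tau}$. Adding the variance and the squared bias, and using (3.1), we get
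$$\mathrm{MISE}(\hat G_j)\le\Big(\frac{2\tau}K+\frac{e^{-2\gamma\tau}}\gamma\Big)\|D_jf\|^2 .$$
The choice of $\tau$ and the bound $\gamma\le1$ give (4.1). ∎

Any positive lower bound for $\gamma$ can replace it in the theorem. By (1.1), $1/\gamma\le2(1+2R)\kappa_*^2$. Hence, if any admissible explainer has a stability constant polynomial in $m$, the Gibbs value does too, and it can be approximated in polynomially many steps.

**Remark 4.1.** The algorithm uses $m$ conditional laws, whereas the conditional game involves $2^m$. Sometimes a background dataset suffices. Suppose that each $P_j$ depends only on a known set of predictors taking at most $q$ joint values. To redraw group $j$, read fresh independent observations until one agrees with the current state on that set, and copy its $S_j$ coordinates. This draw is exact. A value of probability $p$ costs $1/p$ observations on average, so for $x^*\sim P_X$ each step uses at most $q$ observations on average.

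### 4.2 Sampling with a random coalition structure

The sampler of [1] is unbiased and needs one background observation per sample. For weak interactions both properties can be kept.

In this subsection we explain single predictors. Suppose that $P_X$ has a density $p(x)\propto\prod_e\psi_e(x_e)$ with respect to a product probability measure. Here $e$ ranges over the edges of a graph on $N$ of maximum degree $d$, and $1\le\psi_e\le\exp(\theta)$.

> **Algorithm 2: One sample of the Owen value with a random coalition structure**
>
> **Input:** observation $x^*$, model $f$, interactions $\psi_e$, background observation $x\sim P_X$.
>
> 1. Open each edge $e$ independently with probability $1-1/\big(\psi_e(x_e^*)\psi_e(x_e)\big)$. Use the connected components of the open edges as groups.
> 2. Order the groups, and the predictors within each group, uniformly at random.
> 3. For each $i$, let $S$ be the set of its predecessors and return
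> $$\Delta_i=f(x^*_{S\cup\{i\}},x_{-(S\cup\{i\})})-f(x^*_S,x_{-S}).$$

Let $O_i[f](x^*)=\mathbb E[\Delta_i\mid x^*]$. One sample for all predictors costs $n+1$ model calls.

**Theorem 4.2.** *Let $d\theta\le1/20$. The explainer $O$ is linear and admissible, and $\|O_i[f]\|^2\le8\|D_if\|^2$. The average of $K$ independent samples is unbiased and has MISE at most $8\|D_if\|^2/K$.*

*Proof.* The increments sum to $f(x^*)-f(x)$, and $\Delta_i=0$ if $f$ does not depend on $x_i$. Hence $O$ is admissible.

Let $x^*,x$ be independent with law $P_X$, and let $Z$ be either point at which $f$ is evaluated in $\Delta_i$. We will show that
$$\mathbb EF(Z)\le2\,\mathbb EF(X)\qquad\text{for every Borel }F\ge0.\tag{4.2}$$
Replacing $f$ with $f-\Pi_{-i}f$ does not change $\Delta_i$. So (4.2) gives $\mathbb E\Delta_i^2\le8\|D_if\|^2$, which implies both bounds.

Let $\omega$ be the set of open edges. The joint density of $(x^*,x,\omega)$ is proportional to
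$$\prod_{e\in\omega}\big(\psi_e(x_e^*)\psi_e(x_e)-1\big).$$
Given $\omega$ and the order, the law of $(x^*,x)$ is therefore invariant under exchanging the two vectors on any union of components.

Let $C$ be the component of $i$. Exchanging on all components that follow $C$ shows that $Z$ has the law of $(x^*_{-U},x_U)$, where $U$ is the part of $C$ on which $Z$ uses $x$. The conditional law of $U$ given $(x^*,x,\omega)$ depends only on $C$.

For a fixed set $U$, exchanging $x_U^*$ and $x_U$ affects only the factors of edges leaving $U$. It changes $p(x^*)p(x)$ by a factor of at most $\exp(2d\theta|U|)$. A change of variables gives
$$\mathbb EF(x^*_{-U},x_U)\le\exp(2d\theta|U|)\,\mathbb EF(X).$$

Given $(x^*,x)$, each edge is open with probability at most $2\theta$. The conditional probability that $C$ equals a given set of size $k$ is thus at most $(2\theta)^{k-1}$ times the number of spanning trees of that set. At most $(4d)^{k-1}$ trees with $k$ vertices contain $i$: a depth-first traversal is determined by its pattern of $2(k-1)$ forward and backward steps, and a choice of neighbor at each forward step. Summing over $C$ gives
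$$\mathbb EF(Z)\le\sum_{k\ge1}(8d\theta)^{k-1}\exp(2d\theta k)\,\mathbb EF(X)\le\frac{\exp(0.1)}{1-0.4\exp(0.1)}\,\mathbb EF(X).$$
The last constant is less than $2$, which proves (4.2). ∎

## 5 Examples

Let $X\in\{-1,1\}^n$ follow the Ising model on a graph, with probabilities proportional to $\exp\big(\beta\sum_{\{a,b\}}x_ax_b\big)$. The sum is over edges, and $\beta>0$.

### 5.1 Weakly dependent predictors

Take a $3$-regular graph in which at least $\eta\min(|S|,n-|S|)$ edges leave each set $S$. Such expanders exist for a fixed $\eta\in(0,1]$ and arbitrarily large $n$. Let $\beta\le1/120$.

For singleton groups, Lemma A.1 gives $R\le3\beta$. By Lemma 3.1(iii) and (3.1),
$$\kappa(G)^2\le\frac{1+3\beta}{1-3\beta}.$$
Summing within groups gives an admissible explainer with the same bound for every partition. Theorem 4.2 also applies, with $\theta=2\beta$. The outcome is very different when coalitions are drawn independently of the observations.

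**Theorem 5.1.** *There is $c=c(\beta,\eta)>0$ with the following property. Let all groups of $\mathcal P$ have size at most $\eta n/24$, and let $\Phi$ be the marginal quotient explainer of any efficient value (2.1). Then there are a group $j$ and a model $f$ with values in $\{-1,0,1\}$ such that*
$$\mathbb P(f(X)\ne0)\le e^{-cn},\qquad\mathbb E\,\big|\Phi_j[f](X)\big|\ge\tfrac13-e^{-cn}.$$
*In particular, $\kappa(\Phi)=e^{\Omega(n)}$. With singletons as players, this covers the marginal Shapley value and the marginal Owen value of every partition, with no restriction on its group sizes.*

*Proof.* Call $A\subseteq M$ balanced if $n/4\le|Q_A|\le2n/3$. Apply efficiency to the game whose value at $A$ is $|Q_A|$ clipped to the interval $[n/3,2n/3]$. The contribution of group $j$ to a set $A$ is at most $|S_j|$, and it is zero unless $A$ is balanced. Hence
$$\frac n3\le\sum_j|S_j|\sum_{A\text{ balanced}}w_j(A).$$
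We can therefore fix $j$ such that the balanced sets have total weight at least $1/3$.

Let $F(z)$ be the sum of $z_az_b$ over the edges that do not meet $S_j$. Let $X^*$ be an independent copy of $X$, and put $Z^A=(X^*_{Q_A},X_{-Q_A})$.

If $A$ is balanced, at least $\eta n/4-3|S_j|\ge\eta n/8$ of the edges in $F$ leave $Q_A$. Each of them has mean $0$ under $Z^A$. Under $X$ its mean is at least $\tanh\beta$, because ferromagnetic correlations increase with the couplings (Griffiths' inequality, [25, Chapter 3]). All other edges have equal means under the two laws. With $t=\eta\tanh(\beta)/16$, we get
$$\mathbb EF(Z^A)\le\mathbb EF(X)-2tn .$$

Let $g$ be the indicator of $\{F\le\mathbb EF(X)-tn\}$, and put $c=t^2/36$. Apply Lemma A.1 to $X$, and to $(X^*,X)$, which is an Ising model on two copies of the graph. For balanced $A$ this gives
$$\mathbb P(g(X)=1)\le e^{-cn},\qquad\mathbb P(g(Z^A)=0)\le e^{-cn}.$$

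Choose $i\in S_j$ and set $f(z)=z_i\,g(z)$. Since $g$ does not depend on $z_{S_j}$,
$$\mathbb E\big[X_i^*\,\Phi_j[f](X^*)\big]=\sum_Aw_j(A)\,\mathbb E\big[(1-X_i^*X_i)\,g(Z^A)\big].$$
Each expectation on the right is nonnegative, and it is at least $1-2e^{-cn}$ for balanced $A$. This proves the two displayed claims. Comparing $f$ with the zero model gives the bound on $\kappa(\Phi)$. ∎

### 5.2 A threshold for stable explanation

We use two known results for $d\ge3$ and singleton groups. If $(d-1)\tanh\beta<1$, then $\gamma$ is bounded below by a positive constant depending only on $d$ and $\beta$, on every graph of maximum degree $d$ [26, Theorem 1]. If $(d-1)\tanh\beta>1$, then $\gamma=e^{-\Omega(n)}$ with high probability on a random $d$-regular graph; see [27] and the discussion in [26]. Since $R\le d$, inequality (1.1) yields the following.

**Corollary 5.1.** *If $(d-1)\tanh\beta<1$, then $\kappa(G)$ is bounded independently of $n$ on all graphs of maximum degree $d$. If $(d-1)\tanh\beta>1$, then with high probability on a random $d$-regular graph, every admissible explainer, linear or not, has $\kappa(\Phi)=e^{\Omega(n)}$.*

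*Conclusion.* An efficient explainer can be true to both the model and the data exactly when the Gibbs sampler has a spectral gap. Independent groups are a special case, with $\gamma=1$ and $R=0$. The price of going beyond that case is information about the dependence: Algorithm 1 needs conditional draws, and Algorithm 2 needs the interactions. For large $R$, the two sides of (1.1) differ by a factor of order $R^2$. Apart from the Gaussian case, we have not determined $\kappa_*$ up to an absolute constant in that regime.

## Appendix

### A Concentration for weakly coupled spins

**Lemma A.1.** *Let $Y$ be a finite vector of signs with probabilities proportional to $\exp\big(\sum_{a<b}J_{ab}y_ay_b\big)$, where $J$ is symmetric with zero diagonal. Use singleton groups.*

*(i) $R\le\max_a\sum_b|J_{ab}|$.*

*(ii) Suppose that this maximum is at most $1/4$. Let $F$ be a sum of products $y_ay_b$ that involves at most $n$ spins, each in at most three terms. For $0<t\le1$, each of the events $\{F-\mathbb EF\ge tn\}$ and $\{F-\mathbb EF\le-tn\}$ has probability at most $e^{-t^2n/36}$.*

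*Proof.* (i) Given the other spins, $(Y_a,Y_b)$ has weights $\exp(J_{ab}y_ay_b+uy_a+vy_b)$ for some $u,v\in\mathbb R$. The maximal correlation of two binary variables is their absolute correlation, which here equals
$$\frac{|\sinh2J_{ab}|}{\sqrt{(\cosh2u+\cosh2J_{ab})(\cosh2v+\cosh2J_{ab})}}\le\tanh|J_{ab}|\le|J_{ab}|.$$
The norm of $\rho$ is at most its largest row sum.

(ii) For $|\lambda|\le1/12$, tilting the law by $e^{\lambda F}$ gives a law of the same form with absolute row sums at most $1/2$. By (i) and Lemma 3.1(iii), its gap is at least $1/2$. The conditional variance of $F$ in any one spin is at most $9$, so the variance of $F$ under the tilted law is at most $18n$.

This variance is the second derivative of $\ln\mathbb Ee^{\lambda F}$. Hence $\ln\mathbb Ee^{\lambda(F-\mathbb EF)}\le9n\lambda^2$. Markov's inequality with $\lambda=\pm t/18$ completes the proof. ∎
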